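# The Noninformative Limit of Dirichlet Process Posteriors for Interval Censored Data: Consistency, Rates and Coverage

Claude

*Autonomous unpublished manuscript*

## Abstract

Suppose that lifetimes with a continuous, strictly increasing distribution function are interval censored by an independent schedule of visits, and that the prior is a mixture of Dirichlet processes with precision $M$. Letting $M\to0$ is often regarded as a way of recovering the nonparametric maximum likelihood estimator (NPMLE). This paper develops large sample theory for that limit. If the expected number of visits is finite, the limit is consistent on the visit window exactly when every subinterval can receive two visits from one subject.

Suppose further that the window is interior to the support, and that the density of consecutive visits behaves regularly like the power $\beta$ of the gap between them. For $\beta\ge0$, the posterior and its mean have $L_1$ error of exact order $n^{-1/(3+\beta)}$, the NPMLE has error of smaller order, and pointwise posterior intervals cover the truth on a vanishing fraction of the window. For $\beta=0$, which includes Poisson visits, this also holds for every fixed $M$ if the centering densities are bounded below on the window. For $-1<\beta<0$, the limiting posterior attains the rate $n^{-1/(3+\beta)}$ up to a logarithmic factor.

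## 1 Introduction

Suppose that lifetimes $X_1,\dots,X_n$ are drawn independently from a distribution $F$, and that each subject is examined at finitely many visits. All we learn about $X_i$ is the interval $A_i$ between successive visits that contains it. The standard estimate of $F$ is the NPMLE of Turnbull (1976). A Bayesian alternative draws $\theta$ from a prior $\nu$ and then draws $F$ from the Dirichlet process with parameter $MH_\theta$ (Ferguson 1973, Antoniak 1974). Doss (1994) and Doss and Huffer (2003) show how to simulate the posterior, and the latter paper supplies pointwise posterior intervals for the survival curve.

Much of the appeal of this prior rests on its behavior for small $M$. For complete data, the limit $M\to0$ is the Bayesian bootstrap of Rubin (1981). For right censored data it recovers the Kaplan–Meier estimator (Susarla and Van Ryzin 1976), and Bayesian intervals have a frequentist justification (Lo 1993, Kim and Lee 2004). Doss and Huffer observe that with general censoring sets the limit does not collapse to a point mass, and they report close agreement with the NPMLE. If this agreement held generally, it would give an automatic way to attach error statements to Turnbull's estimator.

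Zhou (2004) gave small data sets on which the limit and the NPMLE differ, but we know of no large sample theory for the limit. For a fixed prior, Ghosal and van der Vaart (2007) obtained the upper bound $(\log n/n)^{1/3}$ in a Hellinger-type distance, and Jongbloed, van der Meulen and Pang (2019) proved consistency for concave distributions. Both arguments use the prior mass near the truth, which disappears as $M\to0$. On the frequentist side, the benchmark rate for two non-separated visits is $(n\log n)^{-1/3}$ (Birgé 1999, Groeneboom and Ketelaars 2011). For failures of coverage in other models, see Freedman (1999) and Reiss and Schmidt-Hieber (2020).

In this paper we show that the limit is governed by how often one subject is seen twice in quick succession. It uses the fewest atoms that can explain the data, so only short observed intervals force it to resolve $F$. For renewal visits with gamma gaps of shape $k$, the rate is $n^{-1/(2+k)}$, up to logarithms when $k<1$. Thus more regular follow-up gives a slower rate. For every $k\ge1$ the limiting Bayes estimator has asymptotic efficiency zero relative to the NPMLE.

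Section 2 describes the limit and states the results. Section 3 proves a finite sample inequality that replaces the prior mass condition, and settles consistency. Sections 4 and 5 treat $\beta\ge0$ and $\beta<0$, and Section 6 discusses the scope of the results.

## 2 The Limiting Posterior and the Main Results

The true distribution function $F_0$ is continuous and strictly increasing. We measure time on its scale, so that $F_0(t)=t$ on $(0,1]$. Each $H_\theta$ is atomless and charges every open interval.

The visits of a subject are independent of the lifetime, have finite expected number, and lie in the interior of a window $J=[a,b]$. They cut $(0,1]$ into intervals $A=(u,v]$, whose intensity measure we call $\Lambda$. The observed interval then has law $P(dA)=|A|\Lambda(dA)$, and $P_n$ denotes the empirical law. Writing $f(A)=f(v)-f(u)$, we have for bounded $f$

$$\int f(A)\,d\Lambda=f(1)-f(0).\tag{2.1}$$

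For a distribution $F$ put

$$e=F-F_0,\qquad x=\frac{F(A)}{|A|},\qquad \chi=\frac{(x-1)^2}{x+1},$$

so that $Px=1$. The operators $P$ and $P_n$ act on $A$ with $F$ held fixed. The norms $\|\cdot\|_1$ and $\|\cdot\|$ are those of $L_1(J)$ and $L_2(J)$. We write $E_{\rm data}$ for posterior expectation, $\mu=E_{\rm data}F$ for the Bayes estimator, $\hat F$ for any NPMLE, and

$$\mathcal R_n=E_{\rm data}\|F-F_0\|_1 .$$

Positive constants $c,C$ may change from line to line, and $n$ is taken large.

### 2.1 The Limit $M\to0$

Let $K$ be the number of distinct values in $\mathbf X=(X_1,\dots,X_n)$, and let $\tau$ be the smallest size of a set meeting every $A_i$. By the Pólya urn formula, a partition of the subjects into clusters $C_1,\dots,C_k$ has posterior probability proportional to

$$M^k\prod_j(|C_j|-1)!\int\prod_jH_\theta\Big(\bigcap_{i\in C_j}A_i\Big)\nu(d\theta).\tag{2.2}$$

The smallest $k$ with positive weight is $\tau$. As $M\to0$, the posterior of $(\mathbf X,\theta)$ therefore converges in total variation to its conditional law given $K=\tau$. We define the posterior for $M=0$ by drawing $\mathbf X$ from this limit, and then $F$ from the Dirichlet process with parameter $\sum\delta_{X_i}$. Posterior moments of $F(A)$ are continuous at $M=0$.

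**Lemma 1** *Under the posterior with $M\ge0$:*

*(i) given $(\mathbf X,\theta)$, $F$ is a Dirichlet process with parameter $MH_\theta+\sum\delta_{X_i}$;*

*(ii) given $F$, the $X_i$ are independent with laws $F(\cdot\mid A_i)$.*

*If $M=0$, then $F$ has $\tau$ atoms $z_1<\dots<z_\tau$, and each has a private interval, that is, an $A_i$ containing no other atom. Given the atoms, their masses $\pi_j$ have density proportional to $\prod_iF(A_i)/\prod_j\pi_j$.*

*Proof.* For $M>0$ this is standard. Let $M=0$. An atom without a private interval could be deleted, contradicting the definition of $\tau$. Hence every assignment of the subjects to atoms in their intervals uses all the atoms. Given the atoms, (2.2) and (i) show that the assignment and the masses have joint density proportional to $\prod_j\pi_j^{|C_j|-1}$. This factorizes over subjects, which gives (ii). Summing over assignments gives the last assertion. ∎

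### 2.2 Statement of Results

**Theorem 1** *Let $M=0$. Then $\mathcal R_n\to0$ in probability if and only if, for every nonempty open interval $G\subset J$, a subject has positive probability of making two visits in $G$. If this fails for $G$, then $\mathcal R_n\ge|G|^2/12$ almost surely for every $n$.*

In particular, the limit is inconsistent for current status data, and whenever there is a minimum time between visits. For rates we use the following condition, in which $\beta>-1$.

**Condition A($\beta$)** We have $0<a<b<1$. Pairs of consecutive visits have intensity
$$h(u,v)=\kappa(u,v)(v-u)^\beta,$$
where $\kappa$ is positive and Lipschitz on $\{a\le u\le v\le b\}$. The first and last visits have bounded densities $h_1$ and $h_2$, which are bounded away from zero on the left and right halves of $J$, respectively.

Suppose that on the original time scale $F_0$ has a positive Lipschitz density on the window. Then a stationary renewal process with gamma gaps of shape $1+\beta$, restricted to the window, satisfies A($\beta$). Two independent visits with a positive Lipschitz density satisfy A(0). Put

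$$s=n^{-1/(3+\beta)}.$$

We say that $Y_n$ has *exact order* $s$ if $Y_n/s$ and $s/Y_n$ are both bounded in probability.

**Theorem 2** *Assume A($\beta$) and let $M=0$.*

*(a) If $\beta\ge0$, then $\mathcal R_n$ and $\|\mu-F_0\|_1$ have exact order $s$, whereas $\|\hat F-F_0\|_1=o_P(s)$.*

*(b) If $-1<\beta<0$, then $s/\mathcal R_n=O_P(1)$, and for some $C$, with probability tending to one, $\|\mu-F_0\|_1\le\mathcal R_n\le s(\log n)^C$.*

**Theorem 3** *Assume A($\beta$) with $\beta\ge0$, let $M=0$, and fix $\alpha\in(0,1)$. The set of $t\in J$ at which the equal-tailed $1-\alpha$ posterior interval for $F(t)$ contains $F_0(t)$ has Lebesgue measure tending to zero in probability.*

By Fubini's theorem and Fatou's lemma, the coverage probability then has lower limit zero at almost every fixed $t\in J$.

**Theorem 4** *Assume A(0), and suppose that with positive $\nu$-probability $H_\theta$ has a density bounded away from zero on $J$. Then the conclusions of Theorems 2(a) and 3 hold for every bounded sequence of precisions $M=M_n\ge0$.*

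For $\beta<0$, no estimator has risk $o(s)$ uniformly over densities between $1/2$ and $3/2$. To see this, add to $F_0$ tents of height $\pm s/4$ on adjacent cells of length $s$ in $J$. Changing the sign of one tent $f$ gives a chi-squared divergence of at most $C\int f(A)^2|A|^{-1}d\Lambda\le Cs^{3+\beta}=C/n$ per subject. Assouad's lemma then gives maximal $L_1$ risk at least $cs$.

## 3 A Kuhn–Tucker Inequality for the Posterior

The NPMLE satisfies $\sum_iF'(A_i)/\hat F(A_i)\le n$ for every distribution $F'$. The posterior satisfies a restricted form of this inequality, uniformly as $M\to0$.

**Lemma 2** *Let $B_1,\dots,B_k$ be a partition of $(0,1]$ into intervals, possibly depending on the data, each of which contains an observed interval. Designate one such observation in each block, and let $I$ be the set of their indices. Define $F^\flat=\sum_j|B_j|\,F(\cdot\mid B_j)$. Then for every $M\ge0$,*

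$$E_{\rm data}\sum_{i\notin I}\frac{F^\flat(A_i)}{F(A_i)}\le n+M.\tag{3.1}$$

*Proof.* Let $n_j$ count the $i\notin I$ with $X_i\in B_j$. By Lemma 1(ii), the left side equals $\sum_j|B_j|E_{\rm data}\{n_j/F(B_j)\}$. Given $(\mathbf X,\theta)$, the variable $F(B_j)$ is beta, with first parameter $MH_\theta(B_j)+n_j+1$ and parameter sum $M+n$. If $n_j>0$, the conditional mean of $n_j/F(B_j)$ is therefore
$$\frac{n_j(M+n-1)}{MH_\theta(B_j)+n_j}\le M+n.$$
If $n_j=0$ it is zero. ∎

### 3.1 Proof of Theorem 1

Suppose that $G$ almost surely receives at most one visit per subject. If $F$ had three atoms in $G$, the private interval of the middle one would have both endpoints in $G$. Thus $F$ has at most three constant pieces on $G$. A piece of length $d$ contributes at least $d^2/4$ to $\|e\|_1$, which gives the lower bound.

Conversely, assume the condition holds. Divide $J$ into $k$ equal parts, and extend the first and last to $0$ and $1$. With probability tending to one, each resulting block contains an observation. Let $|A|_k$ be the total length of the blocks inside $A$. Then $F^\flat(A)\ge|A|_k$, and $|A|_k\to|A|$ as $k\to\infty$.

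Fix $\eta\in(0,1)$. The functions $|A|_k/(F(A)+\eta)$, indexed by $F$, form a Glivenko–Cantelli class, because monotone functions have finite bracketing numbers (van der Vaart and Wellner 1996, Theorem 2.7.5). Hence (3.1) gives

$$E_{\rm data}\int\frac{|A|^2}{F(A)+\eta}\,d\Lambda\le1+\eta^{-1}P(|A|-|A|_k)+o_P(1).$$

Expanding the square and using (2.1), we obtain

$$E_{\rm data}\int\frac{(e(A)+\eta)^2}{F(A)+\eta}\,d\Lambda\le C\eta+\eta^{-1}P(|A|-|A|_k)+o_P(1).$$

Letting $k\to\infty$ and then $\eta\to0$ shows that $E_{\rm data}\int|e(A)|\,d\Lambda\to0$ in probability.

At a visit, $|e|$ is at most the sum of $|e(A)|$ over that subject's intervals. So $E_{\rm data}\inf_G|e|\to0$ for every open interval $G\subset J$. By monotonicity of $F$, we have $\|e\|_1\le C/k+\max_G\inf_G|e|$, where $G$ ranges over the $k$ equal parts. The result follows. ∎

### 3.2 The Blocks Used for Rates

From now on A($\beta$) is in force. Call $A$ *short* if $|A|<s$ and *long* otherwise, and let $n_0$ be the number of short observations. Put $\varepsilon^2=s^{2+\beta}=1/(ns)$. Let $\lambda$ equal $s^\beta$, $\log n$ or $1$ according as $\beta$ is negative, zero or positive. Direct integration gives

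$$\int_{\rm short}\frac{F(A)+|A|}{|A|^{p}}\,d\Lambda\le Cs^{2+\beta-p},\qquad \int_{\rm long}\frac{f(u)+f(v)}{|A|}\,d\Lambda\le C\lambda\|f\|_1.\tag{3.2}$$

Here $F$ is any distribution, $p<2+\beta$, and $f\ge0$ vanishes at $0$ and $1$. In particular $En_0\le C/s$. A grid of mesh $s$ meets every long interval, so

$$E\tau\le C/s.\tag{3.3}$$

Take $(0,a+s^2]$ and $(b-s^2,1]$ as end blocks. Divide the rest into equal cells of length between $s$ and $2s$, and call a cell occupied if it contains an observation. Join each unoccupied cell to the next occupied one, or to the previous one if there is no next. This produces blocks as in Lemma 2 on an event $\mathcal G$ whose complement has probability at most $\exp(-n^c)$.

Let $\ell(t)$ be the length of the block containing $t$ when that is a middle block. Put $\ell=1$ on the rest of $J$, and $\ell(0)=\ell(1)=0$. Then $|F^\flat-F_0|\le\ell$ on $J$, so $y=F^\flat(A)/|A|$ satisfies

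$$|y-1|\le\{\ell(u)+\ell(v)\}/|A|.\tag{3.4}$$

An observation falls inside a given cell with probability at least $c/n$. A block of $j$ cells containing $t$ has $j-1$ unoccupied cells, which can be placed in at most $j^2$ ways. Such a block therefore has probability at most $j^2e^{-c(j-1)}$, even conditionally on $A_1$. It follows that, for $t$ outside the end blocks,

$$E\{\ell(t)^2;\mathcal G\mid A_1\}\le Cs^2.\tag{3.5}$$

Also, all middle blocks have length at most $Cs\log n$ with probability tending to one.

We will need the Fisher information form. Extend $h$ and $\kappa$ symmetrically, and put $q(t)=h_1(t)/t+h_2(t)/(1-t)$, which is bounded above and away from zero on $J$. For functions on $J$, taken to vanish at $0$ and $1$, define

$$\mathcal E(f,g)=\int\frac{f(A)g(A)}{|A|}\,d\Lambda=\int_Jqfg+\iint_{u<v}h(u,v)\frac{f(A)g(A)}{v-u}\,du\,dv.$$

## 4 The Case $\beta\ge0$

In this section $0\le M\le M_0$, and constants do not depend on $M$. Our main task is to prove

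$$\mathcal R_n=O_P(s),\qquad E_{\rm data}\|F-\mu\|_1=o_P(s),\qquad\|\hat F-F_0\|_1=o_P(s).\tag{4.1}$$

### 4.1 Posterior Error and Posterior Spread

Let $r=s\sqrt\lambda$. Let $\delta=(\log n)^{-1/4}$ if $\beta=0$, and $\delta=s^{\beta/2}$ otherwise. Then $\delta\to0$, $\lambda/(nr)=(\delta r)^2$ and $\varepsilon^2\le\delta r^2$. Define

$$N(F)=P_n(x-1;\ \text{long}),\qquad D(F)=P_n(\chi;\ \text{long}).$$

**Lemma 3** *There is a function $Z$ of the data, with $EZ^2\le C(\delta r)^2$, such that for all $F$*

$$|N(F)|\le Z(\|e\|+r),\qquad\|e\|^2\le CD(F)+Z(\|e\|+r).$$

*Proof.* For $0<p<1$ let
$$I_p=\{t\in J:\ t<p\le F(t)\ \text{ or }\ F(t)<p\le t\}.$$
By monotonicity only one alternative occurs for a given $p$, and $I_p$, if nonempty, is an interval with one end at the point $p^*$ of $J$ nearest to $p$. With signs depending only on $p$ and $F$,

$$e(t)=\int\pm1(t\in I_p)\,dp,\qquad e(t)^2=\int2|p-t|\,1(t\in I_p)\,dp.\tag{4.2}$$

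Integrating the second identity gives $\int|I_p|^2dp\le\|e\|^2$.

Let $T$ and $W$ be functions of $A$ with $P(W^2;T\in G)\le C\lambda|G|$ for all intervals $G\subset J$. Symmetrization and Doob's inequality give

$$E\sup_{G\subset J\cap[p^*-d,\,p^*+d]}|(P_n-P)W1(T\in G)|^2\le C\lambda d/n.$$

Let $Z_p$ be the supremum of $|(P_n-P)W1(T\in G)|/(|G|+r)$ over intervals with one end at $p^*$. Summing over $d=2^jr$ gives $EZ_p^2\le C\lambda/(nr)$. By Cauchy–Schwarz,

$$\int|(P_n-P)W1(T\in I_p)|\,dp\le\Big(\int Z_p^2\,dp\Big)^{1/2}(\|e\|+r).$$

The argument allows $W$ to depend on $p$.

For the first assertion, let $T$ be either endpoint of $A$ and let $W=1(\text{long})/|A|$. By (3.2) this choice is admissible, and $|P(x-1;\text{long})|=|P(x-1;\text{short})|\le C\delta r^2$.

For the second, use only observations of the form $(0,T]$ or $(T,1]$, with $W=2|p-T|$. For these $\chi\ge e(T)^2/2$, and $T$ has a subdensity bounded away from zero on $J$. Now apply the second identity in (4.2). ∎

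**Lemma 4** *With the convention $0/0=0$:*

*(i) $E\,E_{\rm data}\|e\|^2\le Cr^2$ and $E_{\rm data}D(F)=O_P(r^2)$;*

*(ii) $\displaystyle E\int_{\rm long}\frac{{\rm Var}_{\rm data}F(A)}{\mu(A)}\,d\Lambda\le C\delta r^2$;*

*(iii) $\|\hat F-F_0\|^2+D(\hat F)=O_P(\delta r^2)$.*

*Proof.* For $x>0$ and $y\ge0$,

$$y/x-1\ \ge\ y-x+\chi/2-52(y-1)^2.\tag{4.3}$$

If $|y-1|\le1/4$, use the identity $y/x-1-y+x=\{(1-x)^2+(y-1)(1-x)\}/x$, and treat $|1-x|\ge1/2$ and $|1-x|<1/2$ separately. Otherwise use $52(y-1)^2\ge y+2$ and $\chi\le1+x$. The right side of (4.3) never exceeds 2.

Sum the right side over long observations, using the bound 2 for the designated ones, of which there are at most $\tau$. On $\mathcal G$, Lemma 2 and (3.4) give

$$\tfrac12E_{\rm data}D(F)\le\frac{M+n_0+3\tau}{n}+52P_n\Big(\frac{(\ell(u)+\ell(v))^2}{|A|^2};\text{long}\Big)+E_{\rm data}\{N(F)-N(F^\flat)\}.$$

Write $\rho^2=E\,E_{\rm data}\|e\|^2$. By (3.2), (3.3), (3.5) and Lemma 3, the expectation of the right side over $\mathcal G$ is at most $Cr^2+C\delta r\rho$. The second inequality of Lemma 3 then gives $\rho^2\le Cr^2+C\delta r\rho$. This proves (i).

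Part (ii) uses a leave-one-out identity of the kind that underlies covariance penalties (Efron 2004). Let $M>0$, and let $\mu^+$ be the posterior mean after one further observation $A$, under the same prior. Bayes' formula gives
$$\mu^+(A)=\mu(A)+{\rm Var}_{\rm data}F(A)/\mu(A).$$
Let $N^+$ be $N$ computed from all $n+1$ observations, with the same $s$. By exchangeability,

$$EN^+(\mu^+)=E\int_{\rm long}\Big\{\frac{{\rm Var}_{\rm data}F(A)}{\mu(A)}+\mu(A)-|A|\Big\}d\Lambda.$$

The left side is at most $C\delta r^2$, by Lemma 3 and (i) for $n+1$ observations. The integral of $\mu(A)-|A|$ is $O(\varepsilon^2)$ by (2.1) and (3.2). Fatou's lemma extends the bound to $M=0$.

For (iii), combine $\sum|A_i|/\hat F(A_i)\le n$ with $1/x-1\ge1-x+\chi$. This gives $D(\hat F)\le n_0/n+N(\hat F)$, and Lemma 3 finishes the proof. ∎

If $\beta>0$, then $r=s$ and Lemma 4 proves (4.1). For the middle assertion, keep only the intervals $(0,t]$ and $(t,1]$ in (ii).

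### 4.2 Removing the Logarithm When $\beta=0$

Here $r=s\sqrt{\log n}$. Rapidly varying errors carry an extra factor $\log n$ of information, and we control slowly varying errors by approximate self-consistency.

Let $w=n^{-1/200}$, and divide $J^\circ=[a+w^6,b-w^6]$ into equal cells of length between $w$ and $2w$. Let $1_j$ be the indicator of cell $j$. Choose a smooth $\varphi_j$ with $0\le\varphi_j\le1_j$ that equals $1_j$ except within $w^6$ of the ends of the cell, and has $|\varphi_j'|\le Cw^{-6}$ and $|\varphi_j''|\le Cw^{-12}$. Put

$$\Xi(f)=\iint_{u,v\in J^\circ,\ v-u\ge w}\frac{f(A)^2}{v-u}\,du\,dv,\qquad\Gamma(f)=w\|f\|+w^{-1}\max_j|\mathcal E(f,\varphi_j)|.$$

**Lemma 5** *For bounded measurable $f$, we have $\|f\|_1\le C\{\Xi(f)/\log n\}^{1/2}+C\,\Gamma(f)$.*

*Proof.* Let $f^\circ=f1_{J^\circ}$, and let $Q$ be averaging over cells. If cells $j$ and $l$ are neither equal nor adjacent, their pairs $(u,v)$ contribute at least $c|j-l|^{-1}\int1_j(f^\circ-Qf^\circ)^2$ to $\Xi(f)$. Summing gives

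$$\Xi(f)\ge c\log n\,\|f^\circ-Qf^\circ\|^2.\tag{4.4}$$

For $g$ of bounded variation we have $\mathcal E(f,g)=\int_Jf\,\mathcal Lg$, where

$$\mathcal Lg(u)=q(u)g(u)+\int_Jh(u,v)\frac{g(u)-g(v)}{|u-v|}\,dv.$$

At distance $d$ from the nearer end of cell $j$, both $|\mathcal L1_j|$ and $|\mathcal L(1_j-\varphi_j)|$ are at most $C\log(2/d)$. The second is at most $Cw^6/d$ when $d>2w^6$. By Cauchy–Schwarz,

$$|\mathcal E(f^\circ,1_j)-\mathcal E(f,\varphi_j)|\le Cw^3\log n\,\|f\|.$$

For a step function $g=\sum g_j1_j$ we have $\sum|g_j|\le\|g\|/w$, and hence $|\mathcal E(f^\circ,g)|\le C\,\Gamma(f)\|g\|$.

On cell $j$,
$$\mathcal Lg=(q+k_0)g_j+\sum_{l\ne j}(g_j-g_l)k_l,$$
where $k_l(u)$ is the integral of $h(u,v)/|u-v|$ over cell $l$, and $k_0(u)$ is its integral over $J\setminus J^\circ$. The functions $k_0$ and $k_{j\pm1}$ are at most $C\log(1+2w/d)$, so they have bounded mean square on cell $j$. For $|j-l|\ge2$, the oscillation of $k_l$ on cell $j$ is at most $C|j-l|^{-2}$, since $h$ is Lipschitz. Young's inequality for sequences now gives $\|1_{J^\circ}(\mathcal Lg-Q\mathcal Lg)\|\le C\|g\|$.

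Taking $g=Qf^\circ$, we obtain

$$c\|g\|^2\le\mathcal E(g,g)=\mathcal E(f^\circ,g)-\int_{J^\circ}(f^\circ-g)(\mathcal Lg-Q\mathcal Lg)\le C\{\Gamma(f)+\|f^\circ-g\|\}\|g\|.$$

Combine this with (4.4) and $\|f-f^\circ\|_1\le Cw^3\|f\|$. ∎

Let $d(t)$ be the distance from $t\in J$ to $\{a,b\}$. Since $F$ is monotone, $|e|\ge|e(t)|/2$ on an interval of length $\min\{|e(t)|/2,d(t)\}$. Therefore

$$|e(t)|\le2\|e\|^{2/3}d(t)^{-1/3}.\tag{4.5}$$

**Lemma 6** *Both $E_{\rm data}\Gamma(e)$ and $\Gamma(\hat F-F_0)$ are $o_P(s)$.*

*Proof.* Fix $j$, put $\psi=\varphi_j'$, and let $F(\psi\mid A)$ denote the conditional mean of $\psi$ on $A$. Define
$$S_j(F)=P_nF(\psi\mid A)-\int\psi\,dF.$$
Turnbull's self-consistency equation says that $S_j(\hat F)=0$. Under the posterior, compare each term of $S_j$ with $n^{-1}\sum\psi(X_i)$, using the two parts of Lemma 1. This gives $E_{\rm data}|S_j(F)|\le Cw^{-6}n^{-1/2}$.

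Let $\Delta(A)=F(\psi\mid A)-F_0(\psi\mid A)$, and let
$$k_t(A)=1(t\in A)\{\psi(t)-F_0(\psi\mid A)\}/|A|.$$
Then $x\Delta=\int k_t\,dF(t)$. Each time point lies in exactly one of a subject's intervals. Together with (2.1), this gives $PF_0(\psi\mid A)=0$ and $\int Pk_t\,dF(t)=\int\psi\,dF-\mathcal E(e,\varphi_j)$. Hence

$$S_j(F)+\mathcal E(e,\varphi_j)=(P_n-P)F_0(\psi\mid A)+\int(P_n-P)k_t\,dF(t)-P_n(x-1)\Delta.\tag{4.6}$$

The $k_t$ are bounded by $Cw^{-12}$. They form a VC-subgraph class of bounded index, being members of a two-dimensional space multiplied by indicators of quadrants. The first two terms on the right of (4.6) are thus $O_P(w^{-13}n^{-1/2})$, uniformly in $F$ and $j$.

Next, $|A|\Delta=\int_A\{\psi-F(\psi\mid A)\}\,de$. Integration by parts gives
$$|\Delta|\le Cw^{-12}\big\{|e(u)|+|e(v)|+\sup_{J^\circ}|e|\big\}.$$
By (4.5),

$$|(x-1)\Delta|\le Cw^{-12}\|e\|^{4/3}\,\frac{\{d(u)^{-1/3}+d(v)^{-1/3}+w^{-2}\}^2}{|A|},$$

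where terms for the endpoints $0$ and $1$ are omitted. The fraction has mean at most $Cw^{-4}$. Consequently

$$\Gamma(e)\le w\|e\|+w^{-1}\max_j|S_j(F)|+O_P(w^{-17})\big(n^{-1/2}+\|e\|^{4/3}\big),$$

where the $O_P$ term does not depend on $F$. Since $wr$ and $w^{-17}r^{4/3}$ are $o(s)$, Lemma 4 completes the proof. ∎

**Lemma 7** *With probability tending to one, every $F$ with $\|e\|\le w^5$ satisfies $\Xi(e)\le CD(F)+Cn^{-4/5}\log n$.*

*Proof.* Tile the $(u,v)$ plane with squares of side $\eta=n^{-2/5}$. For a square $S$ meeting the domain of $\Xi$, let $S^\pm=S\pm(-\eta,\eta)$, and let $d_S$ be the value of $v-u$ at its center. By Chernoff's bound, with probability tending to one every $S^\pm$ contains at least $cn\eta^2d_S$ observations. These are long, and (4.5) shows that they have $x\le2$. Hence $\chi\ge e(A)^2/(3|A|^2)$ for them.

If $A\in S$ and $A^\pm\in S^\pm$, then $A^-\subset A\subset A^+$, so
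$$e(A^-)-4\eta\le e(A)\le e(A^+)+4\eta.$$
Squaring, and averaging over the observed $A^\pm$, gives

$$\iint_S\frac{e(A)^2}{v-u}\,du\,dv\le CP_n(\chi;\,S^+\cup S^-)+C\eta^4/d_S.$$

Now sum over $S$. ∎

We can now prove (4.1) for $\beta=0$. If $\|e\|>w^5$, then $\|e\|_1\le w^{-5}\|e\|^2$. So by Lemmas 5 and 7, with probability tending to one, every $F$ satisfies

$$\|e\|_1\le C\big[\{D(F)/\log n\}^{1/2}+n^{-2/5}+\Gamma(e)+w^{-5}\|e\|^2\big].$$

Lemmas 4 and 6 give the first and third assertions.

With probability tending to one, $\|\mu-F_0\|\le w^5$, and then $\mu(A)\le2|A|$ on the domain of $\Xi$ by (4.5). Lemma 4(ii) thus gives $E_{\rm data}\Xi(F-\mu)=O_P(\delta s^2\log n)$. Also $E_{\rm data}\Gamma(F-\mu)\le2E_{\rm data}\Gamma(e)$, because $\Gamma$ is a seminorm. Lemma 5 applied to $F-\mu$ gives the second assertion.

### 4.3 The Number of Clusters

For $M=0$ we have $K=\tau=O_P(1/s)$. Theorem 4 requires the same bound for positive $M$.

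**Lemma 8** *Under the assumptions of Theorem 4, $K=O_P(1/s)$ under the joint law of the data and a posterior draw.*

*Proof.* By (2.2), $K$ is stochastically increasing in $M$, so we may take $M=M_0\ge1$. Let $m(M)$ be the prior mean of $\prod_iF(A_i)/|A_i|$. We first show that

$$\log m(M_0)\ge-O_P(s^{-1}\log n).\tag{4.7}$$

Cut $(0,1]$ at an equally spaced grid on $J$, of mesh between $s/16$ and $s/8$, and at the endpoints of all short observations. This gives $k=O_P(1/s)$ cells, all longer than $n^{-3}$ with probability tending to one.

Consider the event that $F(B)\ge(1-1/n)|B|$ for every cell $B$. In the simplex of cell masses it has volume $n^{1-k}/(k-1)!$. For $\theta$ in a fixed set of positive $\nu$-measure, the Dirichlet parameters lie between $cn^{-3}$ and $M_0$, so the density on the event is at least $n^{-Ck}$. The event thus has prior probability at least $n^{-Ck}$.

On this event, short observations have $x\ge1-1/n$. Also $|e|\le s/4$ on $J$, so long observations have $|x-1|\le s/(2|A|)\le1/2$. Using $\log x\ge(x-1)-(x-1)^2$, Lemma 3 and (3.2), we get

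$$P_n\log x\ge-2/n+N(F)-s^2P_n(|A|^{-2};\text{long})\ge-O_P(r^2)$$

uniformly on the event. Since $nr^2=s^{-1}\log n$, this proves (4.7).

Let $M'=n^{1/6}$. By (2.1), $Em(M')=1$. The normalizing factor in the Pólya urn formula is $M(M+1)\cdots(M+n-1)$, so

$$E_{\rm data}(M'/M_0)^K=\frac{m(M')}{m(M_0)}\prod_{i=0}^{n-1}\frac{M'+i}{M_0+i}\le\exp\{O_P(s^{-1}\log n)\}.$$

Markov's inequality finishes the proof. ∎

### 4.4 Proofs of Theorems 2(a), 3 and 4

Draw $(F,\mathbf X)$ from the posterior, and let $F^*$ be $F$ conditioned on the distinct values in $\mathbf X$. By Lemma 1(i), $\sup|F-F^*|=O_P(1/n)$. Thus (4.1) gives $\|F^*-\mu\|_1=o_P(s)$.

The step function $F^*$ has $K=O_P(1/s)$ jumps, and
$$\|F^*-F_0\|_1\ge\frac{|J|^2}{4(K+1)}.$$
This gives the lower bound for $\|\mu-F_0\|_1$, and hence for $\mathcal R_n$. The other assertions about rates are in (4.1).

If the posterior interval at $t$ contains $F_0(t)=t$, Markov's inequality gives $|\mu(t)-t|\le(2/\alpha)E_{\rm data}|F(t)-\mu(t)|$. On the covered set, therefore, $|F^*(t)-t|$ is bounded by a function whose integral over $J$ is $o_P(s)$.

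For any $\eta>0$, the set where $|F^*(t)-t|\le\eta s$ has measure at most $2\eta s(K+1)$. The covered set thus has measure at most $2\eta s(K+1)+o_P(1)$. Let $\eta\to0$. ∎

## 5 The Case $\beta<0$

In this section $M=0$ and $\gamma=-\beta\in(0,1)$. The lower bound in Theorem 2(b) follows from (3.3), since every posterior draw has $\|e\|_1\ge|J|^2/\{4(\tau+1)\}$. For the upper bound we use an $L_1$ version of the Aubin–Nitsche duality argument from finite element analysis (Ciarlet 1978).

### 5.1 Inverting the Information

The next lemma is related to the boundary estimates of Fall (2022) for the regional fractional Laplacian. We give a direct proof, comparing two points in the manner of Ishii and Lions (1990).

**Lemma 9** *For every measurable $\omega$ on $J$ with $|\omega|\le1$ there is a $\Psi$, with $|\Psi|\le C$ and $|\Psi(u)-\Psi(v)|\le C|u-v|^\gamma$, such that $\mathcal E(f,\Psi)=\int_Jf\omega$ for all $f$ of bounded variation.*

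*Proof.* Let $k(z)=\max(|z|,\eta)^{-1-\gamma}$ for small $\eta>0$. By contraction, the equation

$$q(u)\Psi(u)+\int_J\kappa(u,v)k(u-v)\{\Psi(u)-\Psi(v)\}\,dv=\omega(u)\tag{5.1}$$

has a solution with $|\Psi|\le1/\inf q$. Since $\kappa$ is positive and Lipschitz and $\gamma<1$, the function
$$U(u)=\int_Jk(u-v)\{\Psi(u)-\Psi(v)\}\,dv$$
is bounded uniformly in $\eta$.

Let $L$ be the supremum of $\{\Psi(u)-\Psi(u')\}/(|u-u'|^\gamma+R'\eta^\gamma)$ over $u\neq u'$, where $R'$ is chosen below. Suppose it is attained at $u,u'$, at distance $d$. If it is not attained, use a maximizing sequence; the resulting errors vanish because $k$ is bounded.

For $v$ nearer to $u$ than to $u'$, put $z=|v-u'|$. The integrand of $U(u)-U(u')$ is then

$$k(z)\{\Psi(u)-\Psi(u')\}+\{k(z-d)-k(z)\}\{\Psi(u)-\Psi(v)\}.$$

Here $k(z-d)\ge k(z)$, and $\Psi(u)-\Psi(v)\ge L(d^\gamma-z^\gamma)$ by the definition of $L$. Points nearer to $u'$ are treated symmetrically. Hence $U(u)-U(u')\ge L\{V(\rho_1)+V(\rho_2)\}$, where $\rho_1,\rho_2\ge d$, $\max\rho_i\ge|J|/2$, and

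$$V(\rho)=\int_{d/2}^{\rho}\big\{k(z)(R'\eta^\gamma+z^\gamma)+k(z-d)(d^\gamma-z^\gamma)\big\}\,dz.$$

First evaluate $V$ with $\eta=0$. The substitution $z=d/(1-t)$ turns it into $\int_{-1}^{1-d/\rho}p(t)\,dt$, where

$$p(t)=\frac1{1-t}\Big\{1+\frac{(1-t)^\gamma-1}{|t|^{1+\gamma}}\Big\}.$$

For $0<t<1$ we have $p(-t)\ge1/2$. Convexity gives $(1-t)^{\gamma-1}+(1+t)^{\gamma-1}\ge2$, and so

$$p(t)+p(-t)\ge\frac{2(1-t^{1-\gamma})}{1-t^2}\ge1-\gamma.$$

Thus $V\ge\min(1/2,1-\gamma)$ when $\eta=0$.

If $d\ge R\eta$, truncating the kernel lowers $V$ by at most $CR^{\gamma-1}$. So $V\ge c$ for a large fixed $R$. If $d<R\eta$, the terms without $R'$ contribute at least
$$-\int_d^\infty\{k(z-d)-k(z)\}z^\gamma\,dz\ge-C(R),$$
while for the larger $\rho_i$ the term with $R'$ contributes at least $c(R)R'$. Taking $R'$ large makes $V(\rho_1)+V(\rho_2)\ge c$ in both cases. Hence $L\le C$.

As $\eta\to0$, a subsequence of the solutions therefore converges uniformly to a function with the stated bounds. Multiply (5.1) by $f$, integrate and symmetrize. We may pass to the limit because $\iint|f(u)-f(v)|\,|u-v|^{-1-\gamma}\,du\,dv$ is finite. ∎

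### 5.2 Proof of Theorem 2(b)

Write $Y\lesssim Y'$ if, for some $C$, we have $Y\le(\log n)^CY'$ with probability tending to one, simultaneously for all the distributions and functions involved. By (3.3) we need only consider distributions with at most $s^{-1}\log n$ atoms.

For dyadic $d\in[s,1]$, let $\phi_{dj}$ be the tent of height one on the $j$th dyadic interval of length $d$. Let $\mathcal B$ consist of the sums $\sum c_{dj}\phi_{dj}$ with $|c_{dj}|\le C_0d^\gamma$. Its members, extended by zero, are uniformly $\gamma$-Hölder and have Lipschitz constant $O(s^{\gamma-1})$.

Extend a solution $\Psi$ from Lemma 9 linearly so that it vanishes at $0$ and $1$. For large $C_0$, truncating its Faber–Schauder expansion gives $\Psi_s\in\mathcal B$ with $|\Psi-\Psi_s|\le Cs^\gamma$. Define, with $0/0=0$,

$$T_\Psi=\frac{\Psi(A)}{|A|},\qquad T^F_\Psi=\frac{(\Psi\circ F)(A)}{F(A)}.$$

We use two standard facts, writing $\|\cdot\|_P$ for the $L_2(P)$ norm.

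- Sets with $k$ real parameters, defined by a Boolean combination of $S$ polynomial inequalities of bounded degree, have VC dimension $O(k\log(2S))$ (Goldberg and Jerrum 1995).
- For a VC-subgraph class of index $V$ bounded by $B$, with probability tending to one every member satisfies
$$|(P_n-P)g|\le C\{\|g\|_P(V\log n/n)^{1/2}+BV\log n/n\}.$$
This is Talagrand's inequality with the VC moment bound (Giné and Guillou 2001), applied to dyadic ranges of $\|g\|_P$.

The functions considered below are piecewise rational, of bounded degree and with polynomially many pieces. Their parameters are the atoms and levels of $F$ and $F^\flat$, and the values of $\Psi$ at its knots. Hence $V\lesssim1/s$, and

$$|(P_n-P)g|\lesssim\varepsilon\|g\|_P+B\varepsilon^2.\tag{5.2}$$

*Step 1: a Hellinger bound.* We adapt the convexity device of van de Geer (1993). Put

$$\hat y=\min\{y,(\log n)^2\},\qquad\zeta=\frac{1-x}{1+x},\qquad g=\hat y-1+2\hat y\zeta.$$

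Since $1/x\ge1+2\zeta$, we have $g\le y/x-1$. Lemma 2 and (3.3) then give $E_{\rm data}P_ng\lesssim\varepsilon^2$. From $2\zeta=1-x+\chi$, $\zeta^2\le\chi$ and $Px=Py=1$ we get

$$Pg\ge\tfrac12P\chi-2P(\hat y-1)^2-P(y-\hat y).$$

When the middle blocks have length at most $Cs\log n$, we have $y=\hat y$ unless $A$ is short or has an endpoint within $s^2$ of $a$ or $b$. By (3.2) and (3.4), the two subtracted terms are therefore $\lesssim\varepsilon^2$. Also $\|g\|_P^2\lesssim P\chi+\varepsilon^2$. Now (5.2) yields

$$E_{\rm data}\,\varepsilon_F^2\lesssim\varepsilon^2,\qquad\text{where }\varepsilon_F^2=\varepsilon^2+P\chi.\tag{5.3}$$

Since $P(x<1/2)\le6P\chi$, another use of (5.2) gives $E_{\rm data}P_n(x<1/2)\lesssim\varepsilon^2$.

*Step 2: the score equations.* We claim that

$$E_{\rm data}\sup_{\Psi\in\mathcal B}|P_nT^F_\Psi|\lesssim s,\qquad\sup_{\Psi\in\mathcal B}|(P_n-P)T_\Psi|\lesssim s.\tag{5.4}$$

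The argument is an integration by parts like that used for the loop equations of random matrices (Johansson 1998). Condition on the atoms, and let $I$ index one private interval for each. By Lemma 1, the levels $\xi_l=F(z_l)$, $l<\tau$, have density proportional to $\prod_{i\notin I}F(A_i)$ on the ordered simplex.

For smooth $\phi$ vanishing at $0$ and $1$, the vector field $\partial=\sum_l\phi(\xi_l)\,\partial/\partial\xi_l$ is tangent to the faces of the simplex. Hence $E_{\rm data}(\partial Y+YG_\phi)=0$ for smooth $Y$, where

$$G_\phi=\sum_{i\notin I}T^F_\phi(A_i)+\sum_l\phi'(\xi_l).$$

In particular $E_{\rm data}G_{\phi\phi'}=0$. Differentiation gives
$$\partial G_\phi=G_{\phi\phi'}-\sum_{i\notin I}T^F_\phi(A_i)^2-\sum_l\phi'(\xi_l)^2.$$
Taking $Y=G_\phi$, we find

$$E_{\rm data}G_\phi^2=E_{\rm data}\Big\{\sum_{i\notin I}T^F_\phi(A_i)^2+\sum_l\phi'(\xi_l)^2\Big\}.$$

By bounded approximation this also holds for tents.

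At most two tents of level $d$ have a nonzero increment on a given interval, so $\sum_j(T^F_{\phi_{dj}})^2\le C\max\{d,F(A)\}^{-2}$. Also $P\max(d,|A|)^{-2}\le Cd^{-\gamma}$. Separating the observations with $x<1/2$ and using Step 1, we get

$$\sum_jE_{\rm data}G_{\phi_{dj}}^2\lesssim nd^{-\gamma}+s^{-1}d^{-2}\le2nd^{-\gamma}.$$

By Cauchy–Schwarz at each level,

$$n^{-1}E_{\rm data}\sup_{\mathcal B}|G_\Psi|\lesssim n^{-1/2}\sum_{d\ge s}d^{(\gamma-1)/2}\le Cs.$$

Finally, $|P_nT^F_\Psi-G_\Psi/n|\le C\tau s^{\gamma-1}/n\lesssim s$. This proves the first claim in (5.4). The second follows by the same summation from $\sum_j{\rm Var}(P_nT_{\phi_{dj}})\le Cd^{-\gamma}/n$.

*Step 3: linearization.* Let $\Psi\in\mathcal B$ and $\Delta=T^F_\Psi-T_\Psi$. Then $|\Delta|\le Cs^{\gamma-1}$ and
$$|A|\Delta=(\Psi\circ F)(A)-\Psi(A)-e(A)T^F_\Psi.$$
Add and subtract $\Psi(v+e(u))$. The Lipschitz and Hölder bounds give

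$$|\Delta|\le Cs^{\gamma-1}\min(|x-1|,1)+C\min\{|A|,|e(u)|\}^\gamma/|A|.$$

The square of the last term has $P$-integral at most $C\int_J|e|^\gamma$. Hence

$$\|\Delta\|_P\le Cs^{\gamma-1}\varepsilon_F+C\|e\|_1^{\gamma/2}.$$

Since $|x-1|\le2(\sqrt\chi+\chi)$, every bounded $g$ satisfies

$$P|(x-1)g|\le2\varepsilon_F\|g\|_P+2\varepsilon_F^2\sup|g|.\tag{5.5}$$

By (2.1), $P(xT^F_\Psi)=0$. Also $\mathcal E(e,\Psi)=P(x-1)T_\Psi$. Therefore

$$\mathcal E(e,\Psi)=-P_nT^F_\Psi+(P_n-P)T_\Psi+(P_n-P)\Delta-P(x-1)\Delta.$$

Using (5.2), (5.4), (5.5) and $s^{\gamma-1}\varepsilon^2=s$, we obtain

$$\sup_{\mathcal B}|\mathcal E(e,\Psi)|\lesssim\sup_{\mathcal B}|P_nT^F_\Psi|+s^{\gamma-1}\varepsilon_F^2+\varepsilon_F\|e\|_1^{\gamma/2}.\tag{5.6}$$

*Step 4: duality.* Take $\Psi$ from Lemma 9 with $\omega={\rm sign}(e)$, so that $\|e\|_1=\mathcal E(e,\Psi)$. We have $|T_{\Psi-\Psi_s}|\le C\min(s,|A|)^\gamma/|A|$.

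By (3.2) with $p=1-\gamma$, short intervals contribute $O(s)$ to $\mathcal E(e,\Psi-\Psi_s)$. By (5.5), long intervals contribute at most $C(\varepsilon_Fs^{\gamma/2}+s^{\gamma-1}\varepsilon_F^2)\le Cs^{\gamma-1}\varepsilon_F^2$. Thus $\|e\|_1$ also obeys the bound in (5.6).

Take posterior expectations, and apply (5.3), (5.4), Cauchy–Schwarz and Jensen's inequality. This gives

$$\mathcal R_n\lesssim s+s^{1-\gamma/2}\mathcal R_n^{\gamma/2},$$

and hence $\mathcal R_n\lesssim s$. ∎

## 6 Discussion

Under A($\beta$) with $\beta\ge0$, the distance between the limiting Bayes estimator and the NPMLE is asymptotically the whole error of the Bayes estimator, and the posterior spread is negligible beside it. Taking $M$ toward zero should therefore not be treated as a neutral default for continuously distributed visit times. More accurate simulation cannot help, since these are properties of the exact posterior.

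The results are asymptotic, and for $\beta=0$ the separation we prove is only logarithmic. They do not conflict with the close agreement that Doss and Huffer found in a sample of 46 patients. They also do not cover data that include exactly observed lifetimes.

For $\beta<0$, our upper bound holds at a fixed truth rather than uniformly over the class used for the Assouad bound, and we have not determined the coverage or whether the logarithmic factor is needed. For $\beta\ge0$, it remains open whether coverage tends to zero at every fixed interior time.

## References

- Antoniak, C. (1974). Mixtures of Dirichlet processes with applications to Bayesian nonparametric problems. *The Annals of Statistics* **2** 1152–1174.
- Birgé, L. (1999). Interval censoring: a nonasymptotic point of view. *Mathematical Methods of Statistics* **8** 285–298.
- Ciarlet, P.G. (1978). *The Finite Element Method for Elliptic Problems*. North-Holland, Amsterdam.
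- Doss, H. (1994). Bayesian nonparametric estimation for incomplete data via successive substitution sampling. *The Annals of Statistics* **22** 1763–1786.
- Doss, H. and Huffer, F.W. (2003). Monte Carlo methods for Bayesian analysis of survival data using mixtures of Dirichlet process priors. *Journal of Computational and Graphical Statistics* **12** 282–307.
- Efron, B. (2004). The estimation of prediction error: covariance penalties and cross-validation. *Journal of the American Statistical Association* **99** 619–632.
- Fall, M.M. (2022). Regional fractional Laplacians: boundary regularity. *Journal of Differential Equations* **320** 598–658.
- Ferguson, T.S. (1973). A Bayesian analysis of some nonparametric problems. *The Annals of Statistics* **1** 209–230.
- Freedman, D. (1999). On the Bernstein–von Mises theorem with infinite-dimensional parameters. *The Annals of Statistics* **27** 1119–1140.
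- Ghosal, S. and van der Vaart, A.W. (2007). Convergence rates of posterior distributions for noniid observations. *The Annals of Statistics* **35** 192–223.
- Giné, E. and Guillou, A. (2001). On consistency of kernel density estimators for randomly censored data: rates holding uniformly over adaptive intervals. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* **37** 503–522.
- Goldberg, P.W. and Jerrum, M.R. (1995). Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Machine Learning* **18** 131–148.
- Groeneboom, P. and Ketelaars, T. (2011). Estimators for the interval censoring problem. *Electronic Journal of Statistics* **5** 1797–1845.
- Ishii, H. and Lions, P.-L. (1990). Viscosity solutions of fully nonlinear second-order elliptic partial differential equations. *Journal of Differential Equations* **83** 26–78.
- Johansson, K. (1998). On fluctuations of eigenvalues of random Hermitian matrices. *Duke Mathematical Journal* **91** 151–204.
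- Jongbloed, G., van der Meulen, F., and Pang, L. (2019). Nonparametric Bayesian estimation of a concave distribution function with mixed interval censored data. arXiv:1909.00625.
- Kim, Y. and Lee, J. (2004). A Bernstein–von Mises theorem in the nonparametric right-censoring model. *The Annals of Statistics* **32** 1492–1512.
- Lo, A.Y. (1993). A Bayesian bootstrap for censored data. *The Annals of Statistics* **21** 100–123.
- Reiss, M. and Schmidt-Hieber, J. (2020). Nonparametric Bayesian analysis of the compound Poisson prior for support boundary recovery. *The Annals of Statistics* **48** 1432–1451.
- Rubin, D.B. (1981). The Bayesian bootstrap. *The Annals of Statistics* **9** 130–134.
- Susarla, V. and Van Ryzin, J. (1976). Nonparametric Bayesian estimation of survival curves from incomplete observations. *Journal of the American Statistical Association* **71** 897–902.
- Turnbull, B.W. (1976). The empirical distribution function with arbitrarily grouped, censored and truncated data. *Journal of the Royal Statistical Society, Series B* **38** 290–295.
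- van de Geer, S. (1993). Hellinger-consistency of certain nonparametric maximum likelihood estimators. *The Annals of Statistics* **21** 14–44.
- van der Vaart, A.W. and Wellner, J.A. (1996). *Weak Convergence and Empirical Processes*. Springer-Verlag, New York.
- Zhou, M. (2004). Nonparametric Bayes estimator of survival functions for doubly/interval censored data. *Statistica Sinica* **14** 533–546.
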